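\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\sT}{\mathsf T}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
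\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\setlist[enumerate]{label=(\roman*),leftmargin=2.4em}

\title{Monotone Regression Beyond the Resolvable Fourier Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A regression function on \(\Hd\) with total quadratic influence at most \(B\) can be estimated from \(n\) observations at the minimax rate \(B/D^*\), where \(D^*=D^*(d,n)\) is the resolvable Fourier degree. We ask how much is gained by knowing that the function is monotone, with no sparsity assumption. When \(d\) is a power of \(n\), we prove that the minimax risk becomes
\[
  \frac{B}{D^*\log D^*},
\]
up to universal constants. The lower bound also holds for slowly growing \(d\), so monotonicity does not remove the curse of dimensionality. When \(D^*\to\infty\) and \(d\) exceeds every power of \(\log n\), we show that the risk is \(o(B/D^*)\). Monotonicity does not improve the Fourier tail bound. The gain comes instead from a structure theorem: interactions that cannot be described with few parameters put a conditionally Gaussian term in the partial derivatives, and a nonnegative derivative can contain only a small such term.
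\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Context and motivation}

A regression model with \(d\) binary covariates has \(2^d\) free parameters, so it cannot be fitted without assumptions. Two are common. The first is that interactions of high order are weak. The second is that every covariate acts in a known direction, as risk factors usually do. This paper determines what the second assumption is worth once the first is in force.

Weak interactions are expressed by the Fourier--Sobolev budget
\[
  I^{(2)}(f)=\sum_{i=1}^d\E\big[(\Delta_if(X))^2\big]
  =4\sum_{S}|S|\wh f(S)^2\leqslant B,
\]
where \(X\) is uniform on \(\Hd\) and \(\Delta_if\) is the increment of \(f\) in coordinate \(i\). \citet{biau2026b} introduced the resolvable Fourier degree
\[
  D^*(d,n)=\max\Big\{0\leqslant D\leqslant d:\ \sum_{j\leqslant D}\binom dj\leqslant n\Big\}
\]
and proved that the minimax risk under this budget is of order \(B/D^*\). He then asked whether the order structure can improve the problem. For monotone functions of about \(\log n\) coordinates, he showed that it does not. For the full class
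\[
  \cM_{d,B}=\big\{f:\Hd\to[0,1]:\ f\text{ nondecreasing},\ I^{(2)}(f)\leqslant B\big\},
\]
his results place the risk between \(B/\log n\) and \(B/D^*\). These bounds are far apart in high dimension. If \(d=n^a\), the first tends to zero and the second is of order \(Ba\), so they do not decide whether consistent estimation is possible.

\subsection*{The logarithmic gain}

Neither bound is the right one. For \(d=n^a\) with \(a\) small, we prove that the risk is of order
\[
  \frac{Ba}{\log(1/a)}\asymp\frac{B}{D^*\log D^*}.
\]

The following heuristic explains the logarithm. Write the covariates as signs, let \(p\) be a random polynomial of degree \(k\) and unit variance, and consider \(d^{-1/2}\sum_ix_i+\epsilon p(x)\). Its partial derivatives are distributed as \(d^{-1/2}(1+\epsilon\sqrt k\,G)\), with \(G\) standard Gaussian. The budget allows \(\epsilon^2\asymp1/k\), but then a fixed proportion of the derivatives are negative. This proportion becomes polynomially small in \(k\) only when \(\epsilon^2\lesssim1/(k\log k)\). At that amplitude the violations can be repaired without destroying \(p\), and this gives the lower bound.

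The upper bound is the main part of the paper. It cannot come from a better estimate of the Fourier tail. Indeed, for \(|S|=k\), the function \(k^{-1/2}(\sum_{i\in S}x_i+\prod_{i\in S}x_i)\) is monotone, has bounded energy, and carries mass \(1/k\) at degree \(k\). An optimal estimator must therefore recover interactions of degree up to about \(D^*\log D^*\), far beyond the last layer that can be estimated as a whole. We show that, for every monotone function, these interactions can be described to the required accuracy by fewer than \(n\) parameters.

\subsection*{Structure of the argument}

We view the low-degree part of \(f\) as a collection of tensors, fix a small fraction of their indices, and decompose the resulting slices into irreducible factors. There are then three steps.

First, if most indices belong to small groups that are joined to the rest by low rank, the tensor lies near a linear space of small dimension. That space has a short description.

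Second, where this fails, the derivative \(\Delta_if\) depends on a large irreducible factor that is specific to the coordinate \(i\). Such a factor is asymptotically Gaussian.

Third, \(\Delta_if\) is almost linear in these Gaussian factors. This is where we use that all the derivatives come from a single function. Terms containing two such factors at different positions are orthogonal, so Bessel's inequality makes them rare. An almost linear function of a Gaussian variable can be nonnegative only if its slope is small, which yields the factor \(\log D^*\).

\subsection*{Contributions and relation to the literature}

Theorem~\ref{thm:entropy} bounds the metric entropy of monotone functions under the quadratic budget. Theorem~\ref{thm:main} turns this into a risk bound and proves the matching lower bound. The two bounds match when \(d\) is large in terms of \(D^*\), which covers polynomial dimension (Corollary~\ref{cor:poly}). For slower growth of \(d\), including the regime \(\log d=(\log n)^b\) of \citet{biau2026b}, Theorem~\ref{thm:slow} shows that the gain from monotonicity still tends to infinity. In that regime the gain is at most of order \(\log D^*\), but we do not prove that it reaches this order.

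The closest earlier work, besides \citet{biau2026b}, is \citet{biau2026a}. It gives dimension-free bounds under the stronger budget \(\sum_i\E|\Delta_if|\leqslant K\). That setting is related to the theory of Boolean-valued functions of small influence \citep{friedgut1998,kelman2020}, where a function is close to one of few variables. No such reduction exists under a quadratic budget, as normalized sums show. Learning monotone Boolean functions without a budget is studied by \citet{bshouty1996} and \citet{blais2015}. For isotonic regression in fixed dimension, see \citet{gao2007} and \citet{han2019}. Entropy estimates in high dimension are given by \citet{eskenazis2023} for bounded polynomials and by \citet{bizeul2025} for Euclidean Lipschitz functions.

Several ideas in the proof have a history. Polynomials were decomposed into nearly Gaussian factors by \citet{kane2017} and \citet{de2014}. Our Lemma~\ref{lem:clt} is a variant of the limit theorems of \citet{dejong1990} and \citet{nualart2005}. The conflict between a range constraint and Gaussian tails is central to \citet{dinur2007}. Fixing a random number of indices follows the conditioning method of \citet{raghavendra2012}, and we use ultraproducts in the manner of \citet{elek2012}. The lower bound relies on the directed Poincar\'e inequality of \citet{fei2025}.

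Section~\ref{sec:model} fixes notation, Section~\ref{sec:estimator} defines the estimator, and Section~\ref{sec:main} states the minimax results. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the Appendix, except for that of Theorem~\ref{thm:slow}, which is in the Supplementary Material.

\section{Statistical model and Fourier notation}\label{sec:model}

\subsection*{Model and risk}

We observe \(Y_j=f(X_j)+\varepsilon_j\), \(1\leqslant j\leqslant n\). The \(X_j\) are independent and uniform on \(\Hd\). The errors are i.i.d., independent of the design, and satisfy \(\E e^{t\varepsilon_j}\leqslant e^{\sigma^2t^2/2}\) for all real \(t\). The parameters \(B>0\) and \(\sigma^2>0\) are fixed. With \(\norm{\cdot}\) the \(L^2\) norm for the uniform measure, the minimax risk over a class \(\mathcal A\) is
\[
  R_n^*(\mathcal A)=\inf_{\wh f}\sup\E\norm{\wh f-f}^2,
\]
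where the supremum is over \(f\in\mathcal A\) and all admissible error laws. The letters \(c,C\) denote positive universal constants, and \(C_k\) denotes a constant depending only on \(k\). Their values may change from line to line.

\subsection*{Derivatives, energy, and smoothing}

We identify \(\Hd\) with \(\{-1,1\}^d\) and write \(f=\sum_S\wh f(S)\chi_S\), where \(\chi_S(x)=\prod_{i\in S}x_i\). Put
\[
  \partial_if=\tfrac12\Delta_if=\sum_{S\ni i}\wh f(S)\chi_{S\setminus\{i\}},
  \qquad
  \cE(f)=\sum_i\norm{\partial_if}^2=\tfrac14I^{(2)}(f).
\]
The Poincar\'e inequality states that \(\norm{f-\E f}^2\leqslant\cE(f)\). The noise semigroup \(\sT_tf=\sum_Se^{-t|S|}\wh f(S)\chi_S\) preserves monotonicity and the range \([0,1]\), and
\begin{equation}\label{eq:smooth}
  \norm{f-\sT_tf}^2\leqslant t\,\cE(f),\qquad \cE(\sT_tf)\leqslant\norm f^2/t.
\end{equation}
A polynomial \(p\) of degree at most \(L\) satisfies the hypercontractive bound \(\E p^4\leqslant9^L\norm p^4\). See \citet{odonnell2014} for these facts. We write \(u_-=\max(-u,0)\).

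\section{The net estimator}\label{sec:estimator}

The estimator rests on the following theorem. It needs no bound on the range of \(f\) and no upper bound on its increments.

\begin{theorem}[Metric entropy]\label{thm:entropy}
For every integer \(k\geqslant2\) there is \(d_0(k)\) such that the following holds for \(d\geqslant d_0(k)\). There is a set \(\mathcal N_{d,k}\) of functions, with \(\log|\mathcal N_{d,k}|\leqslant d^k\), such that every nondecreasing \(f:\Hd\to\R\) with \(\E f=0\) and \(\cE(f)\leqslant1\) satisfies
\[
  \dist(f,\mathcal N_{d,k})^2\leqslant\frac{C}{k\log k}.
\]
\end{theorem}

Let \(\mathcal H_k\) consist of the functions \(u+\frac12\sqrt B\,g\), clipped to \([0,1]\), with \(g\in\mathcal N_{d,k}\) and \(u\in\{0,1/d,\ldots,1\}\). The net estimator \(\wh f_k\) minimizes the empirical squared loss over \(\mathcal H_k\).

We use the oracle inequality for finite classes proved in the last subsection of \citet{biau2026b}. If \(f\) and all members of a finite class \(\mathcal H\) take values in \([0,1]\), then least squares over \(\mathcal H\) satisfies
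\begin{equation}\label{eq:oracle}
  \E\norm{\wh f-f}^2\leqslant2\dist(f,\mathcal H)^2+C\,\frac{(\sigma^2+1)\log(e|\mathcal H|)}{n}.
\end{equation}
Hence, for \(d\geqslant d_0(k)\),
\begin{equation}\label{eq:netrisk}
  \sup_{f\in\cM_{d,B}}\E\norm{\wh f_k-f}^2\leqslant C\Big(\frac{B}{k\log k}+\frac1{d^2}+\frac{(\sigma^2+1)d^k}{n}\Big).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The monotone class in the ambient dimension}

\begin{theorem}[Minimax rate under monotonicity]\label{thm:main}
Write \(D^*=D^*(d,n)\). There are universal constants \(0<c<C<\infty\) and an integer \(D_0=D_0(B,\sigma^2)\geqslant3\) such that the following holds whenever \(D^*\geqslant D_0\).
\begin{enumerate}
\item If \(d\geqslant30(D^*+1)\), then
\[
  R_n^*(\cM_{d,B})\geqslant c\,\frac{B}{D^*\log D^*}.
\]
\item If \(d\) exceeds a threshold depending only on \(D^*\), \(B\), and \(\sigma^2\), then
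\[
  R_n^*(\cM_{d,B})\leqslant C\,\frac{B}{D^*\log D^*}.
\]
\end{enumerate}
\end{theorem}

Part (ii) follows from \eqref{eq:netrisk} with \(k=D^*-1\). Indeed, \(n\geqslant(d/D^*)^{D^*}\), so \(d^k/n\leqslant(D^*)^{D^*}/d\).

If \(d=n^{a+o(1)}\), then \(1/a-1\leqslant D^*\leqslant1/a\) for large \(n\), and both parts apply.

\begin{corollary}[Polynomial growth regime]\label{cor:poly}
Let \(d=n^{a+o(1)}\), with \(0<a\leqslant1/(D_0+1)\). For all sufficiently large \(n\),
\[
  c\,\frac{Ba}{\log(1/a)}\leqslant R_n^*(\cM_{d,B})\leqslant C\,\frac{Ba}{\log(1/a)}.
\]
\end{corollary}

Without monotonicity the risk is of order \(Ba\), even for functions with values in \([0,1]\) (Remark~\ref{rem:bounded}). The difference is large in terms of sample size. For small fixed \(\delta\) and \(d\to\infty\), reaching risk \(B\delta\) takes \(d^{\Theta(1/\delta)}\) observations in general, and \(d^{\Theta(1/(\delta\log(1/\delta)))}\) observations for monotone functions.

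\subsection{Slowly growing dimension}

The threshold in Theorem~\ref{thm:main}(ii) comes from a compactness argument. A tensorization inequality nevertheless transfers part of the gain to much smaller dimensions.

\begin{theorem}[Unbounded gain]\label{thm:slow}
If \(D^*\to\infty\) and \(\log d/\log\log n\to\infty\), then
\[
  R_n^*(\cM_{d,B})=o(B/D^*).
\]
\end{theorem}

When \(\log d=(\log n)^b\) with \(0<b<1\), one has \(D^*\asymp(\log n)^{1-b}\). The two theorems then give, for large \(n\),
\[
  \frac{cB}{(\log n)^{1-b}\log\log n}\leqslant R_n^*(\cM_{d,B})=o\Big(\frac{B}{(\log n)^{1-b}}\Big).
\]
Thus monotonicity leaves the exponent \(1-b\) unchanged but strictly improves the rate.

\subsection{Unknown support}

Let \(\cM_{d,B,s}\) be the set of functions in \(\cM_{d,B}\) that depend on at most \(s\) coordinates.

\begin{corollary}[Polynomial intrinsic dimension]
If \(s=n^{a+o(1)}\), with \(a\) as in Corollary~\ref{cor:poly}, and \(\log\binom ds=o(n)\), then \(R_n^*(\cM_{d,B,s})\asymp Ba/\log(1/a)\) for large \(n\).
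\end{corollary}

For the upper bound, apply \eqref{eq:oracle} to the union of the nets over all supports. For the lower bound, place the family of Section~\ref{ssec:lower} on the first \(s\) coordinates. This changes neither its distances nor its Kullback--Leibler divergences.

\section{Discussion and connections}\label{sec:discussion}

\paragraph{Consistency.}
For fixed \(B\) and \(d\to\infty\), the risk over \(\cM_{d,B}\) tends to zero if and only if \(\log d=o(\log n)\). Sufficiency follows from the projection bound of \citet{biau2026b}. Necessity follows from Corollary~\ref{cor:poly}, since the risk is nondecreasing in \(d\). The threshold for consistency is thus the same with and without monotonicity.

\paragraph{Effective bounds.}
The proof gives no explicit value for \(d_0(k)\). We conjecture that \(B/(D^*\log D^*)\) is the exact rate throughout the regime of Theorem~\ref{thm:slow}. Proving this by the present method would require a quantitative form of the decomposition in Section~\ref{ssec:limit}.

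\paragraph{Computation.}
The net estimator uses the value of \(B\) and searches an exponentially large class. We do not know whether an estimator that runs in polynomial time can achieve the same rate.

\appendix
\section{Appendix: Main proofs}

Sections~\ref{ssec:reduce}--\ref{ssec:end} prove Theorem~\ref{thm:entropy}. We may assume that \(k\) exceeds a universal constant, since otherwise the net \(\{0\}\) suffices. Set
\[
  \kappa=\lceil\log k\rceil,\qquad L=k\kappa^2,\qquad q=\kappa^3,\qquad m=k^5,\qquad\beta=d^{1/q}.
\]

\subsection{Reduction to a structure theorem}\label{ssec:reduce}

Consider a partition \([d]=A_1\cup\cdots\cup A_m\). We call \(a\in[m]\) a \emph{site} and \(i\in A_a\) a \emph{label} at that site, and put \(A_Z=\bigcup_{a\in Z}A_a\). For \(U\subseteq[m]\), let \(H_U=\bigotimes_{a\in U}\R^{A_a}\). We identify it isometrically with the span of the characters having one variable in each \(A_a\), \(a\in U\), and no others. We write \(\nabla_a=(\partial_i)_{i\in A_a}\).

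For \(J\subseteq U\), a tensor \(u\in H_U\) is a matrix in \(H_J\otimes H_{U\setminus J}\). We call the rank of this matrix the \emph{rank across \(J\)}, and denote its operator norm by \(\norm u_J\). To \emph{pin} a set \(P\subseteq[m]\) is to fix labels \(\tau\) at the sites of \(U\cap P\). This gives slices \(u_\tau\in H_{U\setminus P}\).

A function \(F=\sum_{1\leqslant|U|\leqslant L}F_U\), with \(F_U\in H_U\), is \emph{admissible} if
\[
  \cE(F)=\sum_U|U|\norm{F_U}^2\leqslant1,\qquad\sum_i\norm{(\partial_iF)_-}^2\leqslant2k^{-2}.
\]
A \emph{scheme} consists of a set \(P\subseteq[m]\) and of subspaces \(V_{U,\tau,S,r}\subseteq H_S\). Here \(|U|\leqslant L\), \(\tau\) is a labeling of \(U\cap P\), \(S\subseteq U\setminus P\) has at most \(k/4\) sites, and \(0\leqslant r<q\). Each \(V_{U,\tau,S,r}\) must be spanned by at most \(\beta^{r+1}\) vectors with integer entries in \([-d^k,d^k]\). A scheme defines the quadratic forms
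\[
  \cQ_{U,\tau}(u)=\frac1q\sum_{r=0}^{q-1}\sum_{a\in U\setminus P}
  \dist\Big(u,\ \sum_{S\ni a}V_{U,\tau,S,r}\otimes H_{U\setminus(P\cup S)}\Big)^2,\qquad u\in H_{U\setminus P}.
\]

\begin{proposition}[Structure]\label{prop:structure}
If \(d\) is large enough in terms of \(k\), then for every partition and every admissible \(F\) there is a scheme such that
\begin{equation}\label{eq:structure}
  \sum_U|U\cap P|\norm{F_U}^2+\sum_{U,\tau}\cQ_{U,\tau}(F_{U,\tau})\leqslant C/\kappa.
\end{equation}
\end{proposition}

\begin{lemma}[Dimension bound]\label{lem:dim}
Let \(E\subseteq H_{U\setminus P}\) be a subspace on which \(\cQ_{U,\tau}(u)\leqslant(k/4)\norm u^2\). Then \(\dim E\leqslant C_kd^{k/4+L/q}\).
\end{lemma}

\begin{proof}
We may assume that \(E\neq\{0\}\) and \(U\not\subseteq P\). Fix \(a\in U\setminus P\) and the variables \(x_{-a}\) outside \(A_a\). Evaluating the elements of \(V_{U,\tau,S,r'}\) at \(x_{-a}\), for all \(S\ni a\) and \(r'\leqslant r\), spans a subspace \(W_r\subseteq\R^{A_a}\) of dimension at most \(C_k\beta^{r+1}\). Let \(K_a(x)\) be the sum over \(r<q\) of the projections onto \(W_r^\perp\). Since the \(W_r\) are nested and \(|A_a|\leqslant\beta^q\),
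\[
  \tr\beta^{-K_a(x)}\leqslant C_k\beta.
\]
Moreover, \(\nabla_a\) is an isometry and maps \(\sum_{S\ni a}V_{U,\tau,S,r}\otimes H_{U\setminus(P\cup S)}\) pointwise into \(W_r\). Therefore
\[
  \sum_a\E\ip{\nabla_au}{K_a\nabla_au}\leqslant q\,\cQ_{U,\tau}(u).
\]

Let \(\Omega_a=\{-1,1\}^{A_a}\) and \(\Omega=\prod_{a\in U\setminus P}\Omega_a\). Let \(\varrho\) be the projection of \(L^2(\Omega)\) onto \(E\), divided by \(\dim E\). Its von Neumann entropy is \(\mathsf S(\varrho)=-\tr\varrho\log\varrho=\log\dim E\). Let \(\varrho_J\) be obtained from \(\varrho\) by deleting the entries \((x,x')\) for which \(x\) and \(x'\) differ on \(A_J\). Write \(\varrho_{\rm all}\) when \(J\) contains all sites, and \(\varrho_{-a}\) when it contains all but \(a\).

The increment \(\mathsf S(\varrho_{J\cup\{a\}})-\mathsf S(\varrho_J)\) is the relative entropy of \(\varrho_J\) with respect to \(\varrho_{J\cup\{a\}}\). Relative entropy does not increase under completely positive trace-preserving maps \citep{lindblad1975}, and deleting entries as above is such a map. So the increment is nonincreasing in \(J\), and telescoping gives
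\begin{equation}\label{eq:dpi}
  \mathsf S(\varrho_{\rm all})-\mathsf S(\varrho)\geqslant\sum_a\big[\mathsf S(\varrho_{\rm all})-\mathsf S(\varrho_{-a})\big].
\end{equation}

Let \((u_\nu)\) be an orthonormal basis of \(E\). The diagonal of \(\varrho\) is a probability law whose density \(p\) is the average of the \(u_\nu^2\). By hypercontractivity, \(0\leqslant\E p\log p\leqslant\log\E p^2\leqslant L\log9\). Thus \(\mathsf S(\varrho_{\rm all})\) is within \(C_k\) of \(\log|\Omega|\). Next, \(\varrho_{-a}\) is block diagonal, so \(\mathsf S(\varrho_{-a})\leqslant\log(|\Omega|/|\Omega_a|)+\mathsf S_a\), where \(\mathsf S_a\) is the mean entropy of its normalized blocks, weighted by their traces. Hence \eqref{eq:dpi} gives \(\log\dim E\leqslant\sum_a\mathsf S_a+C_k\).

In the basis \((x_i)_{i\in A_a}\), the block at \(x_{-a}\) is proportional to the average of the matrices \(\nabla_au_\nu\nabla_au_\nu^\top\). The Gibbs inequality \(\mathsf S(\varsigma)\leqslant\tr(\varsigma K)\log\beta+\log\tr\beta^{-K}\) therefore yields
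\[
  \sum_a\mathsf S_a\leqslant(qk/4)\log\beta+L\log(C_k\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let \(g=\sT_{1/(k\kappa)}f\). It is monotone, and its part of degree above \(L\) has energy at most \(e^{-2\kappa}\leqslant k^{-2}\). Assign each coordinate to an independent uniform site. A set of at most \(L\) coordinates has two at the same site with probability at most \(L^2/m\leqslant k^{-2}\). So, for some partition, the projection \(F\) of \(g\) onto \(\bigoplus_{1\leqslant|U|\leqslant L}H_U\) satisfies \(\cE(g-F)\leqslant2k^{-2}\). This \(F\) is admissible, and \(\norm{f-F}^2\leqslant C/(k\kappa)\) by \eqref{eq:smooth}.

Take a scheme satisfying \eqref{eq:structure}. Discard the components with \(|U\cap P|>k/4\). Project each remaining slice \(F_{U,\tau}\) onto the span of the eigenvectors of \(\cQ_{U,\tau}\) with eigenvalue at most \(k/4\). By \eqref{eq:structure}, the total squared error is at most \(C/(k\kappa)\). By Lemma~\ref{lem:dim}, the result lies in the unit ball of a space of dimension at most \(C_kd^{k/2+L/q}\leqslant C_kd^{3k/4}\).

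This space is determined by the partition, by \(P\), and by the subspaces \(V_{U,\tau,S,r}\) with \(|U\cap P|\leqslant k/4\). The logarithm of the number of such choices is at most \(C_kd^{k/2+1}\log d\). Take a \(1/k\)-net of the unit ball for each choice. Their union has log-cardinality at most \(d^k\) when \(d\) is large.
\end{proof}

\subsection{Limit tensors}\label{ssec:limit}

To prove Proposition~\ref{prop:structure}, fix \(k\) and take any sequence of partitions and admissible functions with \(d\to\infty\). It suffices to prove \eqref{eq:structure}, with a universal constant, for some term of the sequence. We omit the sequence index. All limits are taken along a fixed nonprincipal ultrafilter, and \emph{bounded} means bounded along the sequence.

From now on, a tensor on \(U\) is a bounded sequence of elements of \(H_U\), modulo sequences tending to zero. With the limit inner product these form a Hilbert space, the ultraproduct of the spaces \(H_U\). Tensors on different sets \(U\) are orthogonal.

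For \(J\subseteq U\setminus P\), let \(\cL(P,J)\) be the closed span of the tensors all of whose slices \(u_\tau\) have rank at most one across \(J\). Let \(\Pi(P,J)\) be the orthogonal projection onto it. By the singular value decomposition,
\begin{equation}\label{eq:perp}
  u\perp\cL(P,J)\iff\sum_\tau\norm{u_\tau}_J^2\to0.
\end{equation}

\begin{lemma}[Blocks]\label{lem:blocks}
Let \(P\subseteq P'\), \(J\subseteq U\setminus P\), and \(J'\subseteq U\setminus P'\).
\begin{enumerate}
\item The space \(\Pi(P',J')\cL(P,J)\) lies in the closed span of the tensors with \(P\)-slices \(\zeta_\tau\otimes\xi_\tau\), \(\zeta_\tau\in H_J\), such that every \(P'\)-slice of \(\zeta_\tau\) and of \(\xi_\tau\) has rank at most one across its sites in \(J'\). In particular, if \(J\cap P'=\emptyset\), it lies in both \(\cL(P,J\cap J')\) and \(\cL(P,J\setminus J')\).
\item The projections \(\Pi(P,J)\) and \(\Pi(P',J')\) commute.
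\item On each joint eigenspace of the projections \(\Pi(P,\cdot)\), the sets \(J\) with eigenvalue one are the unions of the parts of a partition of \(U\setminus P\). We call these parts \emph{\(P\)-blocks}. On each joint eigenspace for \(P\) and \(P'\), every \(P'\)-block lies in a \(P\)-block.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(u_\tau=\zeta_\tau\otimes\xi_\tau\). In each \(P'\)-slice of \(\zeta_\tau\) and of \(\xi_\tau\), keep the singular values across \(J'\) that exceed \(\delta\) times the norm of the slice. The resulting tensor \(u^\delta\) is a sum of at most \(\delta^{-4}\) tensors of the kind described in (i). It belongs to \(\cL(P',J')\) and has norm at most \(\norm u\). Also \(\norm{(u-u^\delta)_{\tau'}}_{J'}\leqslant2\delta\norm{u_{\tau'}}\) for every labeling \(\tau'\) of \(U\cap P'\). Hence \(u^\delta\) converges weakly to \(\Pi(P',J')u\) as \(\delta\to0\), which proves (i).

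It follows that \(\cL(P,J)\) is invariant under \(\Pi(P',J')\), which proves (ii). By (i) with \(P'=P\), the sets with eigenvalue one are closed under intersection. They are also closed under complement. Finally, \(\cL(P,J)\subseteq\cL(P',J\setminus P')\). This proves (iii).
\end{proof}

We speak of commuting orthogonal projections as \emph{events}. The \emph{mass} of an event is the squared norm of its image of \(F\). Two further facts will be used repeatedly.

\begin{enumerate}[label=(F\arabic*)]
\item An orthogonal projection that depends on \(\tau\), and acts only on sites in \(J\) or only on sites outside \(J\), preserves \(\cL(P,J)\). It therefore commutes with \(\Pi(P,J)\). This applies to any condition on \(\tau\) and the label at one further site.
\item If an orthogonal projection \(\Pi\) commutes with multiplication by all bounded functions of \(\tau\), then \(v=\Pi u\) has a representative with \(\norm{v_\tau}\leqslant\norm{u_\tau}\) for all \(\tau\). Indeed, on the set \(T\) of labelings where this fails, \(\norm{\one_Tv}\leqslant\norm{\one_Tu}\) in the limit. So the excess tends to zero and can be removed by rescaling.
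\end{enumerate}

\begin{lemma}[Gaussian factors]\label{lem:clt}
Let \(p_1,\ldots,p_M\) be tensors on nonempty sets \(J_1,\ldots,J_M\). Suppose that \(\norm{p_\nu}_J\to0\) whenever \(\emptyset\neq J\subsetneq J_\nu\). Then \((p_\nu(X))_\nu\)\, converges in law and in moments. In the limit, the variables with \(|J_\nu|\geqslant2\) are jointly Gaussian, with covariances \(\ip{p_\nu}{p_{\nu'}}\), and are independent of the others.
\end{lemma}

\begin{proof}
All moments are bounded by hypercontractivity, so the limit exists. Let \(p\) be one of the tensors, let \(a\neq b\) be two of its sites, and consider the matrix \(N(x)=\nabla_a\nabla_bp(x)\). We claim that \(\E\tr(NN^\top)^2\to0\). By Jensen's inequality, we may replace the signs by Gaussian variables at the cost of a bounded factor. Wick's formula then gives a bounded number of complete contractions of four copies of \(p\). In each of them, two of the copies are contracted with each other along a set \(J\) that contains \(a\) and not \(b\). Such a term is at most \(\norm p_J\norm p^3\), which proves the claim.

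Now let \(|J_1|\geqslant2\) and \(a\in J_1\). The function \(\Gamma_\nu=\ip{\nabla_ap_1}{\nabla_ap_\nu}\) has mean \(\ip{p_1}{p_\nu}\). With \(N_\nu=\nabla_a\nabla_bp_\nu\), the discrete product rule gives
\[
  |\nabla_b\Gamma_\nu|\leqslant\norm{N_1}_{\rm op}|\nabla_ap_\nu|+\norm{N_\nu}_{\rm op}|\nabla_ap_1|+2\norm{N_1}_{\rm op}\norm{N_\nu}_{\rm HS}.
\]
By the claim and the Poincar\'e inequality, the variance of \(\Gamma_\nu\) tends to zero.

Put \(g=\sum_\nu t_\nu p_\nu\). Then \(\E[p_1e^{\mathrm ig}]=\sum_{z\in A_a}\E[\partial_zp_1\,\partial_ze^{\mathrm ig}]\) and \(\partial_ze^{\mathrm ig}=\mathrm ie^{\mathrm ig}\partial_zg+O((\partial_zg)^2)\). By hypercontractivity, the total remainder is \(O(\max_z\norm{\partial_zp_1})\), and \(\max_z\norm{\partial_zp_1}\leqslant\norm{p_1}_{\{a\}}\to0\). So the limiting characteristic function satisfies \(\partial\varphi/\partial t_1=-\sum_\nu t_\nu\ip{p_1}{p_\nu}\varphi\). The same holds for every index with \(|J_\nu|\geqslant2\), and the lemma follows.
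\end{proof}

\subsection{Light and attached families}

Give coordinate \(i\) the weight \(\rho_i=\norm{\partial_iF}^2+1/d\), so that \(\rho([d])\leqslant2\). For \(i\neq z\), let \(\lambda(i,z)\) be the least integer \(\lambda\geqslant0\) such that
\[
  \norm{\partial_i\partial_zF}^2\leqslant\beta^\lambda\rho_i\rho_z.
\]
Then \(\lambda(i,z)\leqslant q\). Since \(\sum_z\norm{\partial_i\partial_zF}^2\leqslant L\rho_i\),
\begin{equation}\label{eq:neighbors}
  \rho\{z:\lambda(i,z)=\lambda\}\leqslant L\beta^{1-\lambda}.
\end{equation}

Fix \(Z\subseteq[m]\), an integer \(s\geqslant0\), and a site \(a\in Z\). A \emph{family} on a set \(V\not\ni a\) is a collection \(p=(p^i)_{i\in A_a}\), with \(p^i\in H_V\) and \(\max_i\norm{p^i}\) bounded. We identify it with the tensor \(\sum_i\sqrt{\rho_i}\,e_i\otimes p^i\) on \(V\cup\{a\}\). If \(u=\sum_ie_i\otimes u_i\) is a tensor on a set that contains \(a\) and is disjoint from \(V\), put \(u\cdot p=\sum_ie_i\otimes u_i\otimes p^i\). The adjoint of \(u\mapsto u\cdot p\) is called \emph{contraction} with \(p\). We need three definitions.

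\begin{itemize}
\item A family on \(V\neq\emptyset\) is \emph{primitive} if it is orthogonal to \(\cL(\{a\},J)\) for all \(\emptyset\neq J\subsetneq V\).

\item A family is \emph{strictly light} if, for some fixed \(M\) and all \(z\in A_Z\), one has \(\norm{\partial_zp^i}^2\leqslant M\beta^s\rho_z\), and \(\partial_zp^i=0\) when \(\lambda(i,z)>s\). It is \emph{light} if it is a limit of strictly light families. Products of light families are light. So is the contraction of a light family with any family.

\item Let \(u\) be a tensor on \(U\ni a\), and let \(j\in U\setminus Z\). We say that \(u\) is \emph{attached to \(j\)} if the following hold for every \(J\subseteq U\) with \(j\in J\) and \(a\notin J\).
\begin{enumerate}[label=(A\arabic*)]
\item \(u\perp\cL(\{b\},J)\) for every \(b\in U\cap Z\) outside \(J\cup\{a\}\).
\item \(u\cdot\mu\perp\cL(\{*\},J)\) for every family \(\mu=(\mu^i_z)\) on one auxiliary site \(*\), with labels \(z\in[d]\), such that \((\mu^i_z)^2\leqslant M\beta^s\rho_z\) for some fixed \(M\).
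\end{enumerate}
\end{itemize}

Informally, \(u\) is attached to \(j\) if no single label can separate \(j\) from \(a\). This label may come from \(u\) itself or from a light factor added later. The tensors attached to \(j\) form a closed subspace.

\begin{lemma}[Factorization]\label{lem:factor}
\leavevmode
\begin{enumerate}
\item Attachment to \(j\) is preserved by contraction with a family on a set not containing \(j\), and by multiplication by a light family.
\item Every light family on \(V\neq\emptyset\) is a limit of finite sums of products of light primitive families. If it is attached to \(j\), then in each product the factor containing \(j\) can be taken attached to \(j\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that \(a\notin J\), and that \(p\) lives on sites outside \(J\cup\{b\}\). Multiplication by \(p\) and contraction with \(p\) then act only on the side of the cut that contains \(a\). So both map \(\cL(\{b\},J)\) into the corresponding space \(\cL(\{b\},J)\). The same is true for \(b=*\). Taking adjoints proves the statement about contraction.

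Now let \(u\) be attached to \(j\), and let \(p\) be light on \(V\). By continuity we may take \(p\) strictly light. We must test \(u\cdot p\), or \(u\cdot p\cdot\mu\) if \(b=*\), against \(v\in\cL(\{b\},J)\). The tested tensor lies in \(\cL(\{a,b\},V\setminus\{b\})\), so we may replace \(v\) by its projection onto this space. By Lemma~\ref{lem:blocks}(i), we may then assume that \(J\cap V=\emptyset\).

If \(b\notin V\), contract \(v\) with \(p\) and use the attachment of \(u\). If \(b\in V\), write \(p^i=\sum_z\mu^i_z\,e_z\otimes p^{i,z}\), with \(\mu^i_z=\norm{\partial_zp^i}\) and \(\norm{p^{i,z}}\leqslant1\). Contracting the \((i,z)\)-slice of \(v\) with \(p^{i,z}\) gives a tensor \(v'\in\cL(\{b\},J)\). Then \(\ip{u\cdot p}{v}=\ip{u\cdot\mu}{v'}=0\) by (A2).

(ii) We use induction on \(|V|\). Let \(\mathcal K\) be the closed span of the light families on \(V\), or of those attached to \(j\) for the second assertion. Let \(p\) be such a family and \(\emptyset\neq J\subsetneq V\). As in Lemma~\ref{lem:blocks}, \(\Pi(\{a\},J)p\) is the weak limit of the families obtained by keeping the singular values of \(p^i\) above \(\delta\). The singular vectors kept are contractions of \(p\) with families of norm at most \(1/\delta\). They are therefore light and, by (i), attached to \(j\) when they contain \(j\).

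By (i) again, \(\mathcal K\) is invariant under \(\Pi(\{a\},J)\). By induction, its image is spanned by products of the required kind. The remaining component \(\prod_J(1-\Pi(\{a\},J))p\) lies in \(\mathcal K\), is a family by (F2), and is primitive.
\end{proof}

The next observation will force the derivatives to be almost linear in the attached factors.

\begin{lemma}[Orthogonality]\label{lem:orth}
Let \(j\neq j'\) lie outside \(Z\). For each \(a\in Z\), let \(v_a\) be a tensor on some set containing \(a,j,j'\). Suppose that, relative to \(a\), it is attached to both \(j\) and \(j'\), and that it lies in the closed span of the spaces \(\cL(\{a\},J)\) with \(j\in J\) and \(j'\notin J\). Then the \(v_a\) are pairwise orthogonal.
\end{lemma}

\begin{proof}
Let \(v_a\) and \(v_b\) live on the same set \(U\), with \(a\neq b\). If a cut of \(U\setminus\{b\}\) separates \(j\) from \(j'\), then one of its sides omits \(a\) and contains \(j\) or \(j'\). Apply (A1) to \(v_a\) and that side.
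\end{proof}

\subsection{The use of monotonicity}

\begin{proposition}\label{prop:positive}
Fix \(Z\) and \(s\). For each \(a\in Z\), let \(w_a\) be a finite orthogonal sum of light families \(w_{a,\nu}\). Suppose that each \(w_{a,\nu}\) has a set \(X_{a,\nu}\) of at least \(k/5\) sites outside \(Z\), contained in a single \(\{a\}\)-block, and is attached to every \(j\in X_{a,\nu}\). Then
\[
  \sum_{a\in Z}\ip F{w_a}\leqslant C\Big(\frac{\rho(A_Z)}{\kappa}+k^{-3/5}\Big)^{1/2}\Big(\sum_{a\in Z}\norm{w_a}^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Symbols without the index \(a\) denote direct sums over \(a\in Z\). For example, \(\norm w^2=\sum_a\norm{w_a}^2\).

\medskip\noindent\emph{Step 1: Gaussian coordinates.}
For \(i\in A_Z\), let \(h^i\) be the average of \(\partial_iF/\sqrt{\rho_i}\) over the variables \(x_z\), \(z\in A_Z\), with \(\lambda(i,z)>s\). Then \(h_a=(h^i)_{i\in A_a}\) is a sum of strictly light families, and \(\norm h^2\leqslant\rho(A_Z)\). Moreover,
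\begin{equation}\label{eq:h}
  \ip Fv=\ip{h_a}v\ \text{ for light }v,\qquad\sum_{i\in A_Z}\rho_i\norm{(h^i)_-}^2\leqslant2k^{-2},
\end{equation}
where the second relation follows from Jensen's inequality. Put \(w_a^{(j)}=\sum_{\nu:\,j\in X_{a,\nu}}w_{a,\nu}/|X_{a,\nu}|\). Then
\begin{equation}\label{eq:wj}
  w=\sum_jw^{(j)},\qquad\sum_j\norm{w^{(j)}}^2\leqslant5\norm w^2/k.
\end{equation}

Using Lemma~\ref{lem:factor}(ii), approximate \(h\) and each \(w^{(j)}\) within \(\eta\) by finite sums \(\wt h\) and \(\wt w^{(j)}\) of products of light primitive families. A scalar family counts as an empty product. In \(\wt w^{(j)}\), the factor containing \(j\) is attached to \(j\). We may assume that this factor has at least \(k/5\) sites, because the other products are orthogonal to \(w^{(j)}\) and to the products we keep. Below, \(o(1)\) refers to \(\eta\to0\).

We now work label by label. The weights \(\rho_i\) induce a Loeb measure on the ultraproduct of the sets \(A_a\) \citep{loeb1975,elek2012}. The limit of a uniformly bounded sequence of functions is measurable, and its integral is the limit of the weighted sums. Conversely, every bounded measurable function is almost everywhere such a limit. So bounded measurable functions of \(i\) may be used as scalar families. By \eqref{eq:perp}, for almost every \(i\), the values at \(i\) of the finitely many primitive families in use satisfy the hypothesis of Lemma~\ref{lem:clt}.

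Fix such an \(i\). Let \(E_V\) be the span of the values that live on \(V\). If \(j\in V\setminus Z\) and \(|V|\geqslant k/5\), let \(\Theta_j\) be the orthogonal projection of \(E_V\) onto the span of the values of those families that are attached to \(j\). Otherwise put \(\Theta_j=0\) on \(E_V\).

The spaces \(E_{V_1}\otimes\cdots\otimes E_{V_r}\), for distinct collections of disjoint sets \(V_1,\ldots,V_r\), are orthogonal by Lemma~\ref{lem:blocks}. Extend \(\Theta_j\) to their sum by letting it act on the factor containing \(j\), and as zero if there is none. Let \(\Theta_{jj'}\) act as \(\Theta_j\Theta_{j'}\) when \(j\) and \(j'\) lie in different factors, and as zero otherwise. All these maps are orthogonal projections, measurable in \(i\).

Diagonalize \(\sum_j\Theta_j\) on each \(E_V\). Call an eigenvector \emph{marked} if its eigenvalue is at least \(\theta=k^{7/8}\). Expand \(\wt h^i\) in products of eigenvectors, and write
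\[
  \wt h=h_{[0]}+h_{[1]}+h_{[2]}
\]
according as a product has no marked factor, exactly one, or at least two. A product has at most \(5\kappa^2\) factors with \(k/5\) or more sites. Also, \(\sum_{j\neq j'}\Theta_{jj'}\) multiplies it by the sum, over ordered pairs of distinct factors, of the products of their eigenvalues. Therefore
\begin{equation}\label{eq:spectral}
  \sum_j\norm{\Theta_jh_{[0]}}^2\leqslant5\kappa^2\theta\norm{\wt h}^2,\qquad
  \theta^2\norm{h_{[2]}}^2\leqslant\sum_{j\neq j'}\norm{\Theta_{jj'}\wt h}^2.
\end{equation}

\medskip\noindent\emph{Step 2: The nonlinear part is small.}
Fix \(j\neq j'\), and let \(v_a=\Theta_{jj'}\wt h_a\). Restrict to the labels where its coefficients are bounded, and pass to the limit. Lemma~\ref{lem:factor}(i) then shows that \(v_a\) is a limit of sums of light families, and that Lemma~\ref{lem:orth} applies to its components. So the \(v_a\) are orthogonal. By \eqref{eq:h}, with \(F^{jj'}=\sum_{U\ni j,j'}F_U\),
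\[
  \norm v^2=\sum_a\ip{\wt h_a}{v_a}\leqslant\Big\langle F^{jj'},\sum_av_a\Big\rangle+\eta\norm v\leqslant(\norm{F^{jj'}}+\eta)\norm v.
\]
Since \(\sum_{j\neq j'}\norm{F^{jj'}}^2\leqslant L\), inequality \eqref{eq:spectral} gives
\begin{equation}\label{eq:h2}
  \norm{h_{[2]}}^2\leqslant\kappa^2k^{-3/4}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: The linear part is small.}
Fix \(i\) and work in the limit law of Lemma~\ref{lem:clt}. Given the unmarked variables, \(h^i_{[0]}\) is a constant \(\alpha\), and \(h^i_{[1]}\) is distributed as \(\gamma G\), with \(\gamma\geqslant0\) and \(G\) standard Gaussian. For \(t\geqslant1\),
\[
  \gamma^2\leqslant\alpha^2/t^2+Ce^{t^2}\,\E(\alpha+\gamma G)_-^2.
\]
Indeed, if \(\gamma t>|\alpha|\), the expectation is at least \(\gamma^2\,\mathbb P(G<-t-1)\geqslant c\gamma^2e^{-t^2}\). Now \((h^i_{[0]}+h^i_{[1]})_-\leqslant(\wt h^i)_-+|h^i_{[2]}|\). Take \(t^2=\frac18\log k\), integrate, and use \eqref{eq:h} and \eqref{eq:h2}. This gives
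\begin{equation}\label{eq:h1}
  \norm{h_{[1]}}^2\leqslant C\rho(A_Z)/\kappa+Ck^{-3/5}+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
We have \(\Theta_j\wt w^{(j)}=\wt w^{(j)}\), so
\[
  \sum_a\ip F{w_a}=\ip{h_{[1]}+h_{[2]}}w+\sum_j\ip{\Theta_jh_{[0]}}{\wt w^{(j)}}+o(1).
\]
The first term is controlled by \eqref{eq:h2} and \eqref{eq:h1}. By \eqref{eq:wj} and \eqref{eq:spectral}, the sum over \(j\) is at most \(5\kappa k^{-1/16}\rho(A_Z)^{1/2}\norm w+o(1)\). Letting \(\eta\to0\) completes the proof.
\end{proof}

\subsection{High rank produces attached families}

Fix \(P_0\subseteq P\subseteq[m]\) and \(a\notin P\). Put \(Z=P_0\cup\{a\}\) and \(P^+=P\cup\{a\}\). We work on a set \(U\ni a\), and \(\tau\) denotes a labeling of \(U\cap P\).

Given \(\tau\), the \emph{type} of an unpinned site carrying the label \(i\) is the pair \((\lambda,l)\), where \(\lambda=\max_{l'\in U\cap P_0}\lambda(i,\tau_{l'})\) and \(l\) is the first site attaining the maximum. If \(U\cap P_0=\emptyset\), there is a single type, with \(\lambda=0\). Let \(\one_\lambda\) be the event that the type of \(a\) has first component \(\lambda\). By Lemma~\ref{lem:blocks} and (F1), all events concerning types, \(P\)-blocks, and \(P^+\)-blocks commute.

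Let \(\cR_{a,r}\) be the closed span of the tensors \(u\) for which there is \(S\ni a\), with \(|S|\leqslant k/4\), such that every \(u_\tau\) has rank at most \(\beta^r\) across \(S\). Let \(y_{a,r}\) be the projection of \(\sum_{U\ni a}F_U\) onto \(\cR_{a,r}^\perp\). This is the part of \(F\) that a scheme fails to capture. For \(s\geqslant0\), put
\[
  y_a^{(s)}=\sum_{\lambda\leqslant s}\one_\lambda\,y_{a,s-\lambda+2}.
\]
Each \(\cR_{a,r}\) is invariant under multiplication by bounded functions of the labels in \(P^+\). Hence \(y_a^{(s)}\) is the image of \(F\) under an orthogonal projection that commutes with these multiplications.

Let \(X\subseteq U\setminus P^+\), with \(|X|\geqslant k/5\). Define the following events.
\begin{itemize}
\item \(Q_X\): the set \(X\) is a \(P^+\)-block.
\item \(S_X\): some union \(\wt X\) of \(P\)-blocks contains \(X\cup\{a\}\) and satisfies \(|\wt X\setminus X|\leqslant k^{1/4}\).
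\item \(G_X\): both \(Q_X\) and \(S_X\) hold, and some site of \(X\) has the same type as \(a\).
\end{itemize}

\begin{lemma}\label{lem:test}
On each \(U\), the tensor \(G_Xy_a^{(s)}\) is a light family attached to every \(j\in X\), and \(X\) lies in one of its \(\{a\}\)-blocks.
\end{lemma}

\begin{proof}
The last assertion follows from Lemma~\ref{lem:blocks}(iii). By (F2), the \(P^+\)-slices of \(G_Xy_a^{(s)}\) are dominated in norm by those of \(F_U\). They vanish unless \(\lambda(i,\tau_l)\leqslant s\) for all \(l\in U\cap P_0\). So the tensor is a strictly light family.

For attachment, split \(G_X\) according to the type \((\lambda,l)\) of \(a\) and the first site \(b\in X\) of that type. Let \(M\) denote this condition on labels, and put \(r=s-\lambda+2\geqslant2\). It suffices to treat \(Q_Xy\), where \(y=MS_Xy_{a,r}\).

\medskip\noindent\emph{Step 1: A bound on singular values.}
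Let \(v\) have slices of rank at most \(\beta^r\) across \(X\). Then so does \(Mv\). Let \(\Xi=(\Xi_\tau)\) be the projections of \(H_X\) onto the column spaces of the slices of \(Mv\). By (F1), \(S_XMv=\Xi S_XMv\). The range of \(S_X\) is spanned by the spaces \(\cL(P,\wt X)\). If \(\zeta_\tau\in H_{\wt X}\), then \(\Xi_\tau\zeta_\tau\otimes\xi_\tau\) has rank at most \(\beta^r\) across the small set \(\wt X\setminus X\ni a\). Hence \(S_XMv\in\cR_{a,r}\), and \(y\perp v\).

Choose a representative of \(y\) that satisfies \(M\) exactly and, by (F2), has \(\norm{y_\tau}\leqslant\norm{F_{U,\tau}}\). By what we have just shown, the tensor formed by the \(\lfloor\beta^r\rfloor\) leading singular terms across \(X\) of each slice is null. Removing it preserves \(M\) and gives
\begin{equation}\label{eq:op}
  \norm{y_\tau}_X^2\leqslant\beta^{-r}\norm{F_{U,\tau}}^2.
\end{equation}

\medskip\noindent\emph{Step 2: Condition (A1).}
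Let \(j\in J\cap X\), \(a\notin J\), \(b'\in P_0\), and \(v\in\cL(\{b'\},J)\subseteq\cL(P,J\setminus P)\). If \(X\not\subseteq J\), then \(Q_Xv=0\). Otherwise \(Q_Xv\in\cL(P,X)\) by Lemma~\ref{lem:blocks}(i), and \(y\perp\cL(P,X)\) by \eqref{eq:op}. In both cases \(\ip{Q_Xy}v=0\).

\medskip\noindent\emph{Step 3: Condition (A2).}
The map \(u\mapsto u\cdot\mu\) sends \(\cL(P^+,J')\) into \(\cL(P^+\cup\{*\},J')\). By \eqref{eq:perp}, it does the same for their orthogonal complements. Thus \((Q_Xy)\cdot\mu=Q_X'(y\cdot\mu)\), where \(Q_X'\) is the event that \(X\) is a \((P^+\cup\{*\})\)-block.

Move \(Q_X'\) onto the test tensor in \(\cL(\{*\},J)\). As before, we may assume that \(X\subseteq J\). By Lemma~\ref{lem:blocks}(i), it is enough to test \(y\cdot\mu\) against
\[
  v=\sum_ze_z\otimes\zeta^z\otimes\xi^z,\qquad\zeta^z\in H_J,\quad\xi^z\in H_{U\setminus J},
\]
where each \(P\)-slice of \(\zeta^z\) has rank at most one across \(X\). We claim that, for every such \(\zeta\) and every \(\xi\),
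\begin{equation}\label{eq:claim}
  |\ip y{\zeta\otimes\xi}|\leqslant(L\beta^{1-\lambda-r})^{1/2}\norm\zeta\norm\xi.
\end{equation}

If \(U\cap P_0=\emptyset\), this follows from \eqref{eq:op} and the Cauchy--Schwarz inequality. Suppose next that \(l\in J\). For \(t\in A_l\), let \(\zeta_t\) be the slice of \(\zeta\) at \(t\). Let \(\xi^{(t)}\) be the restriction of \(\xi\) to the labels \(i\) at \(a\) with \(\lambda(i,t)=\lambda\). Only these labels occur in \(y_\tau\) when \(\tau_l=t\). Also \(\sum_{\tau:\tau_l=t}\norm{F_{U,\tau}}^2\leqslant\rho_t\). By \eqref{eq:op},
\[
  |\ip y{\zeta\otimes\xi}|\leqslant\sum_t(\beta^{-r}\rho_t)^{1/2}\norm{\zeta_t}\norm{\xi^{(t)}}
  \leqslant\beta^{-r/2}\norm\zeta\Big(\sum_t\rho_t\norm{\xi^{(t)}}^2\Big)^{1/2},
\]
and \eqref{eq:claim} follows from \eqref{eq:neighbors}. If \(l\notin J\), slice \(\xi\) at \(l\) and restrict \(\zeta\) at the site \(b\in X\subseteq J\). Since \(b\) has the same type as \(a\), the same computation applies. This proves the claim.

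Apply \eqref{eq:claim} for each \(z\), absorbing the factor \(\mu^i_z\) into \(\xi^z\). Since \(s+1-\lambda-r=-1\),
\[
  |\ip{y\cdot\mu}v|\leqslant O(\beta^{-1/2})\sum_z\sqrt{\rho_z}\,\norm{\zeta^z}\norm{\xi^z}=O(\beta^{-1/2})\norm v\to0.\qedhere
\]
\end{proof}

Call \(a\) \emph{exceptional} if its \(P\)-block has more than \(k/4\) sites and no event \(G_X\) occurs. Let \(\mathrm{ex}(a)\) be the mass of this event.

\subsection{Proof of Proposition~\ref{prop:structure}}\label{ssec:end}

Order the sites uniformly at random as \(b_1,\ldots,b_m\). Let \(m_0=\lceil m/\sqrt k\rceil\), and choose \(m_1\) independently and uniformly in \(\{m_0+1,\ldots,m_0+\lceil m/\kappa\rceil\}\). Put
\[
  P_0=\{b_1,\ldots,b_{m_0}\},\qquad P=\{b_1,\ldots,b_{m_1}\},\qquad a=b_{m_1+1}.
\]
In this subsection, \(\E\) refers to these choices.

\medskip\noindent\emph{Step 1: Exceptional sites are rare.}
Let \(\wt X\) be the \(P\)-block of \(a\). If \(a\) is exceptional, then \(|\wt X|>k/4\) and at least one of the following holds.
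\begin{enumerate}[label=(\alph*)]
\item Every \(P^+\)-block \(X\subseteq\wt X\) satisfies \(|\wt X\setminus X|>k^{1/4}\).
\item At most \(k^{1/4}\) sites of \(\wt X\) have the same type as \(a\).
\end{enumerate}

For (a), fix the ordering and \(U\), and pin the sites one after another. By Lemma~\ref{lem:blocks}, the successive partitions are jointly defined and refine one another. The number of ordered pairs of distinct sites in a common block is initially at most \(L|U|\). It never increases, and it drops by at least \(k^{5/4}/4\) whenever (a) occurs. The masses of (a), summed over all values of \(m_1\), are therefore at most \(4Lk^{-5/4}\). The expected mass is at most \(4\kappa^3k^{-1/4}/m\).

For (b), fix \(P_0\), \(P\), and \(U\). There are at most \(4|U|/k\) blocks with more than \(k/4\) sites, and at most \(1+(q+1)|U\cap P_0|\) types. So the number of sites satisfying (b) is at most \(4|U|k^{-3/4}(1+(q+1)|U\cap P_0|)\). Its expectation is at most \(C\kappa^5k^{-1/4}|U|\). Given \(P_0\) and \(P\), the site \(a\) is uniform among at least \(m/2\) sites. Combining the two cases gives
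\begin{equation}\label{eq:ex}
  m\,\E\,\mathrm{ex}(a)\leqslant C/\kappa.
\end{equation}

\medskip\noindent\emph{Step 2: One scale.}
The tensor \(y_a^{(s)}\) vanishes on the event \(|\wt X|\leqslant k/4\), because the range of this event lies in every \(\cR_{a,r}\). Off this event, the \(G_X\) are disjoint. Indeed, if \(G_X\) and \(G_{X'}\) both hold with \(X\neq X'\), then \(X\cap X'=\emptyset\), and \(S_X\) and \(S_{X'}\) together force \(|\wt X|\leqslant2k^{1/4}\). Thus \(w_a=\sum_XG_Xy_a^{(s)}\) is an orthogonal sum, \(\norm{w_a}\leqslant\norm{y_a^{(s)}}\), and
\begin{equation}\label{eq:onesite}
  \norm{y_a^{(s)}}^2=\ip F{y_a^{(s)}}\leqslant\ip F{w_a}+\mathrm{ex}(a)^{1/2}\norm{y_a^{(s)}}.
\end{equation}

Condition on \(Z=P_0\cup\{a\}\) and on \(P\setminus P_0\). Then \(a\) is uniform in \(Z\), and each value of \(a\) determines \(P_0\) and \(P\). Sum \eqref{eq:onesite} over these values, and apply Lemma~\ref{lem:test} and Proposition~\ref{prop:positive}. We obtain
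\[
  \sum_{a\in Z}\norm{y_a^{(s)}}^2\leqslant C\Big(\frac{\rho(A_Z)}\kappa+k^{-3/5}+\sum_{a\in Z}\mathrm{ex}(a)\Big).
\]
Now \(\E\rho(A_Z)\leqslant2|Z|/m\) and \(m/|Z|\leqslant\sqrt k\). With \eqref{eq:ex}, this gives, for every \(s\),
\begin{equation}\label{eq:onescale}
  m\,\E\norm{y_a^{(s)}}^2\leqslant C/\kappa.
\end{equation}

\medskip\noindent\emph{Step 3: All scales.}
For \(2\leqslant r<q\) and \(0\leqslant\lambda\leqslant q\), the tensor \(\one_\lambda y_{a,r}\) is an orthogonal summand of \(y_a^{(s)}\), with \(s=\lambda+r-2<2q\). For \(r\in\{0,1\}\) we use \(\sum_a\norm{y_{a,r}}^2\leqslant\cE(F)\leqslant1\). By \eqref{eq:onescale},
\[
  \E\Big[\sum_U|U\cap P|\norm{F_U}^2+\frac1q\sum_{r=0}^{q-1}\sum_{a\notin P}\norm{y_{a,r}}^2\Big]\leqslant\frac C\kappa.
\]
Fix a set \(P\) for which the bracket is at most its mean.

For each \(a\) and \(r\), approximate the projection of \(\sum_{U\ni a}F_U\) onto \(\cR_{a,r}\), within \(1/m\), by a finite sum of generators. Let \(V_{U,\tau,S,r}\) be the sum of the column spaces in \(H_S\) of the \(\tau\)-slices of those generators that use the set \(S\). The number of generators does not depend on \(d\), so these spaces have dimension at most \(\beta^{r+1}\) for large \(d\). Multiply an orthonormal basis of each by \(d^k\) and round to integers. This moves the generators by \(O(d^{1/2+k/8-k})\). We obtain a scheme satisfying \eqref{eq:structure} for all terms of the sequence in a set of the ultrafilter. This proves Proposition~\ref{prop:structure}, and with it Theorem~\ref{thm:entropy} and Theorem~\ref{thm:main}(ii).\qed

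\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{ssec:lower}

The notation of the preceding subsections is no longer in force. We use Theorem~1.10 of \citet{fei2025}: for every real function \(u\) on the cube, there is a nondecreasing \(\bar u\) such that
\begin{equation}\label{eq:directed}
  \norm{u-\bar u}^2\leqslant\sum_i\norm{(\partial_iu)_-}^2.
\end{equation}
Put \(b=\lfloor d/2\rfloor\), \(k=4(D^*+1)\), \(N=\binom bk\), and \(\epsilon^2=1/(6k\log k)\). With \(t=d/(D^*+1)\geqslant30\),
\[
  N\geqslant(t/9)^{4(D^*+1)}\geqslant(et)^{D^*+1}\geqslant\sum_{j\leqslant D^*+1}\binom dj>n.
\]

\emph{A monotone packing.}
On \(\{-1,1\}^b\), let \(\ell(x)=b^{-1/2}\sum_ix_i\) and \(p=N^{-1/2}\sum_{|S|=k}\xi_S\chi_S\), where the \(\xi_S\) are independent standard Gaussian variables. For \(u=\ell+\epsilon p\), the right side of \eqref{eq:directed} has expectation \(\E(1+\epsilon\sqrt k\,G)_-^2\leqslant k^{-3}\). Call \(p\) good if \(\norm p\leqslant2\) and \(\norm{u-\bar u}\leqslant2k^{-3/2}\). By Markov's inequality, this has probability at least \(1/2\).

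For independent copies \(p\) and \(p'\), the norm \(\norm{p-p'}_{L^1}\) has mean \(2/\sqrt\pi\) and is a \(\sqrt{2/N}\)-Lipschitz function of the coefficients. By Gaussian concentration, it is below \(1/2\) with probability at most \(e^{-N/12}\). Drawing \(\lceil e^{N/30}\rceil\) copies, we therefore find at least \(e^{cN}\) good polynomials at mutual \(L^1\) distance at least \(1/2\).

For each of them, put \(h=\sT_{1/k}\bar u\). This function is monotone and lies within \(2k^{-3/2}\) of \(e^{-1/k}\ell+e^{-1}\epsilon p\). By \eqref{eq:smooth}, for large \(k\), any two of these functions satisfy
\begin{equation}\label{eq:pack}
  \norm h+\cE(h)\leqslant C,\qquad c\epsilon\leqslant\norm{h-h'}_{L^1}\leqslant\norm{h-h'}\leqslant C\epsilon.
\end{equation}

\emph{Range and budget.}
Let \(\phi\) denote clipping to \([0,1]\). Let \(\Lambda=\max(B,1)\) and \(\alpha^2=c_0B/\Lambda\), where \(c_0\leqslant1\) is a small constant. On \(2b\leqslant d\) coordinates, define
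\[
  f_h(x,z)=\alpha\,\phi\big(\Lambda(h(x)+\ell(z))\big).
\]
Put \(\psi(v,v')=\E[\phi(\Lambda(v+\ell))-\phi(\Lambda(v'+\ell))]^2\). By the Berry--Esseen theorem, if \(b\) is large in terms of \(B\), then \(\ell\) gives mass at most \(C/\Lambda\) to any interval of length \(1/\Lambda\). Writing the difference as an integral of \(\phi'\) and using the Cauchy--Schwarz inequality gives \(\psi(v,v')\leqslant C\Lambda(v-v')^2\). The same holds with one summand of \(\ell\) removed. Hence \(\cE(f_h)\leqslant C\alpha^2\Lambda\), so \(f_h\in\cM_{d,B}\) if \(c_0\) is small. Also \(\norm{f_h-f_{h'}}^2\leqslant CB\epsilon^2\).

\emph{Separation.}
By \eqref{eq:pack} and the inequalities of Chebyshev and Cauchy--Schwarz, there is a universal \(C_1\) such that the set \(\{|h|\leqslant C_1,\ |h-h'|\leqslant C_1\epsilon\}\) carries half of \(\norm{h-h'}_{L^1}\). Take \(D_0\) so large that \(C_1\epsilon\leqslant1/(4\Lambda)\). If \(|v|\leqslant C_1\), the event \(\Lambda(v+\ell)\in[1/4,3/4]\) has probability at least \(c/\Lambda\). So \(\psi(v,v')\geqslant c\Lambda(v-v')^2\) when also \(|v-v'|\leqslant1/(4\Lambda)\). It follows that \(\norm{f_h-f_{h'}}^2\geqslant cB\epsilon^2\).

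\emph{Kullback--Leibler control.}
Under \(N(0,\sigma^2)\) errors, the divergence between any two of these models is at most \(CnB\epsilon^2/\sigma^2\). The family has log-cardinality at least \(cN\geqslant cn\). The ratio is below \(1/4\) once \(D_0\) is large in terms of \(B\) and \(\sigma^2\). Fano's inequality \citep[Chapter~2]{tsybakov2009} gives \(R_n^*(\cM_{d,B})\geqslant cB\epsilon^2\).\qed

\begin{remark}\label{rem:bounded}
Without monotonicity one may take \(h=\epsilon p\) and \(\epsilon^2=1/k\) in \eqref{eq:pack}. This gives the lower bound \(cB/D^*\) for functions with values in \([0,1]\). The gain is therefore due to the order constraint and not to the range.
\end{remark}

\section{Supplementary Material}

\subsection{Tensorization of quantization errors}

Let \(G\) be a random function on a finite probability space. Assume that it has finitely many possible values and that \(|G|\leqslant1\). For a fixed integer \(N\geqslant2\), put
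\[
  Q_G(t)=\inf_{\log|\mathcal T|\leqslant e^t}\E\dist(G,\mathcal T)^2,\qquad\Sigma(G)=\sum_{t=0}^{N-1}Q_G(t),
\]
where \(\mathcal T\) ranges over nonempty finite sets of functions. On a product space, the \emph{section} \(G_j\) is the random function of the \(j\)-th variable obtained by drawing the other variables at random.

\begin{lemma}\label{lem:tensor}
On a product of \(m\leqslant N\) spaces,
\[
  \Sigma(G)\leqslant\sum_{j=1}^m\Sigma(G_j)+Cm\,\E\norm G^2\log N+8.
\]
\end{lemma}

\begin{proof}
By induction, it suffices to treat two factors, with error \(C\,\E\norm G^2\log N+8/N\). In this proof, norms and inner products include the expectation over \(G\).

For \(0\leqslant a,b<N\), choose optimal sets \(\mathcal T^1_a\) and \(\mathcal T^2_b\) of functions bounded by \(1\) for \(Q_{G_1}(a)\) and \(Q_{G_2}(b)\). Let \(U_a(\cdot,y)\in\mathcal T^1_a\) be nearest to \(G(\cdot,y)\). Let \(V_b(x,\cdot)\in\mathcal T^2_b\) be nearest to \(G(x,\cdot)\). Given points \(x_1,x_2,\ldots\) and \(n_a=\lceil N^6e^a\rceil\), define the seminorm
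\[
  [V]_a=\E\,\E_y\max_{g\in\mathcal T^1_a}\Big|\E_x\,g(x)V(x,y)-\frac1{n_a}\sum_{\nu\leqslant n_a}g(x_\nu)V(x_\nu,y)\Big|.
\]
For independent random points, Hoeffding's maximal inequality bounds the mean of \([V_b]_a\) by \(2/N^3\). Fix points for which \(\sum_{a,b}[V_b]_a\leqslant2/N\).

For \(t<N\), let \(\E_t\) be conditional expectation given the functions \(V_b(x_\nu,\cdot)\) with \(b\leqslant t\) and \(\nu\leqslant n_{t-b}\). This collection takes at most \(\exp(2N^7e^t)\) values. Let \(\E_N\) be the identity, and put \(\delta_t=\E_{t+1}-\E_t\).

If \(a+b=t\), then \(\delta_tV_b\) vanishes at \(x_1,\ldots,x_{n_a}\). By Jensen's inequality,
\[
  |\ip{\delta_tU_a}{\delta_tV_b}|=|\ip{U_a}{\delta_tV_b}|\leqslant[\delta_tV_b]_a\leqslant2[V_b]_a.
\]
In any Hilbert space, \(\norm g^2\leqslant\norm{g-u}^2+\norm{g-v}^2+2\ip uv\). Apply this to \(\delta_tG\), \(\delta_tU_a\), and \(\delta_tV_b\), and sum over \(a+b=t<N\). Since the projections \(\delta_t\) are mutually orthogonal,
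\[
  \sum_{t<N}\norm{G-\E_tG}^2=\sum_{t<N}(t+1)\norm{\delta_tG}^2\leqslant\Sigma(G_1)+\Sigma(G_2)+8/N.
\]
Finally, \(Q_G(t+\lceil\log(2N^7)\rceil)\leqslant\norm{G-\E_tG}^2\), and every value of \(Q_G\) is at most \(\norm G^2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

Put \(D=\log n/\log d\) and \(N=\lfloor\frac12\log n\rfloor\). From \((d/D^*)^{D^*}\leqslant n\) and \(D^*\leqslant\log_2n\), we get \(D^*\leqslant(1+o(1))D\). So \(D\to\infty\), and it suffices to show that the risk is \(o(1/D)\).

Fix a small \(\gamma>0\). For \(f\in\cM_{d,B}\), write
\[
  f=(f-\sT_{\gamma/D}f)+g_f+\sT_{1/(\gamma D)}f,\qquad g_f=\sT_{\gamma/D}f-\sT_{1/(\gamma D)}f.
\]
The first term has squared norm at most \(\gamma B/D\). The last term is within squared distance \(\gamma B/D\) of the unit ball of the polynomials of degree at most \(D/2\), a space of dimension at most \(2\sqrt n\). It remains to cover the functions \(g_f\). They satisfy \(|g_f|\leqslant1\) and \(\norm{g_f}^2\leqslant B/(\gamma D)\).

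Let \(G\) be uniform on a maximal set of functions \(g_f\) with mutual squared distances at least \(25\gamma B/D\). Fix a large integer \(r\). Assign the coordinates independently and uniformly to \(m=\lceil D/r\rceil\) groups \(A_1,\ldots,A_m\). We regard the sections as functions on \(\Hd\), which does not change their quantization errors. Let \(\bar Q(t)\) be the mean of \(\sum_jQ_{G_j}(t)\) over the assignment. For large \(n\), we have three bounds.
\begin{enumerate}
\item For all \(t\), \(\bar Q(t)\leqslant m\,\E\norm G^2\leqslant2B/(\gamma r)\).

\item If \(2\leqslant k\leqslant r^2\) and \(t\geqslant(k+1)\log d\), then \(\bar Q(t)\leqslant CB/(k\log k)+Cm/d\). Indeed, each section is a difference of two monotone functions, and their mean energies sum over \(j\) to at most \(2B\). Round their means to multiples of \(1/d\), round their energies up to powers of two in \([1/d,2d]\), and apply Theorem~\ref{thm:entropy}.

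\item If \(k\geqslant1\) and \(t\geqslant(k+1)\log d\), then \(\bar Q(t)\leqslant CBr/(\gamma k^2)+Cm/d\). To see this, truncate each section at degree \(k\) and use a \(1/d\)-net of the unit ball. The mean total truncation error is at most
\[
  \frac1{k^2}\,\E\sum_S\sum_j|S\cap A_j|^2\,\wh G(S)^2\leqslant\frac1{k^2}\,\E\sum_S\Big(|S|+\frac{|S|^2}m\Big)\wh G(S)^2\leqslant\frac{B(1+r/\gamma)}{k^2}.
\]
\end{enumerate}

Group the integers \(t\) into intervals of length \(\log d\). Use (i) for \(k<r/\log r\), use (ii) up to \(k=r\log r\), and use (iii) beyond. By hypothesis, \(\log N=o(\log d)\) and \(mN/d\to0\). Also \(m\,\E\norm G^2\) is bounded. Lemma~\ref{lem:tensor} therefore gives
\[
  \Sigma(G)\leqslant\Big(CB\,\frac{1/\gamma+\log\log r}{\log r}+o(1)\Big)\log d.
\]
If \(r\) is chosen large in terms of \(\gamma\), this is at most \(\gamma B\log d\) for large \(n\). Then \(Q_G(N-1)\leqslant\Sigma(G)/N\leqslant3\gamma B/D\).

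Thus at least half of the separated set lies within squared distance \(6\gamma B/D\) of a set of log-cardinality at most \(\sqrt n\). No two of these functions can share a nearest point. So the separated set has log-cardinality at most \(\sqrt n+\log2\), and by maximality it covers all the \(g_f\).

Altogether, \(\cM_{d,B}\) has a net of squared radius \(C\gamma B/D\) and log-cardinality at most \(n^{1/2+o(1)}\). Clip it to \([0,1]\) and apply \eqref{eq:oracle}. This gives \(\limsup D\,R_n^*(\cM_{d,B})\leqslant C\gamma B\), and \(\gamma\) was arbitrary.\qed

\begin{thebibliography}{99}

\bibitem[Biau(2026a)]{biau2026a}
Biau, G. (2026a). Influence as soft sparsity: Estimation of monotone functions on \(\{0,1\}^d\). arXiv:2605.19648.

\bibitem[Biau(2026b)]{biau2026b}
Biau, G. (2026b). Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.

\bibitem[Bizeul and Klartag(2025)]{bizeul2025}
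Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

\bibitem[Blais et~al.(2015)]{blais2015}
Blais, E., Canonne, C.~L., Oliveira, I.~C., Servedio, R.~A., and Tan, L.-Y. (2015). Learning circuits with few negations. In \emph{APPROX/RANDOM}.

\bibitem[Bshouty and Tamon(1996)]{bshouty1996}
Bshouty, N.~H. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. \emph{Journal of the ACM}, 43:747--770.

\bibitem[De and Servedio(2014)]{de2014}
De, A. and Servedio, R.~A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{STOC}.

\bibitem[de~Jong(1990)]{dejong1990}
de~Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{Journal of Multivariate Analysis}, 34:275--289.

\bibitem[Dinur et~al.(2007)]{dinur2007}
Dinur, I., Friedgut, E., Kindler, G., and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. \emph{Israel Journal of Mathematics}, 160:389--412.

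\bibitem[Elek and Szegedy(2012)]{elek2012}
Elek, G. and Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. \emph{Advances in Mathematics}, 231:1731--1772.

\bibitem[Eskenazis et~al.(2023)]{eskenazis2023}
Eskenazis, A., Ivanisvili, P., and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. \emph{Discrete Analysis}. arXiv:2203.09659.

\bibitem[Fei and Ferreira~Pinto(2025)]{fei2025}
Fei, Y. and Ferreira~Pinto~Jr., R. (2025). On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685.

\bibitem[Friedgut(1998)]{friedgut1998}
Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35.

\bibitem[Gao and Wellner(2007)]{gao2007}
Gao, F. and Wellner, J.~A. (2007). Entropy estimate for high-dimensional monotonic functions. \emph{Journal of Multivariate Analysis}, 98:1751--1764.

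\bibitem[Han et~al.(2019)]{han2019}
Han, Q., Wang, T., Chatterjee, S., and Samworth, R.~J. (2019). Isotonic regression in general dimensions. \emph{The Annals of Statistics}, 47:2440--2471.

\bibitem[Kane(2017)]{kane2017}
Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{The Annals of Probability}, 45:1612--1679.

\bibitem[Kelman et~al.(2020)]{kelman2020}
Kelman, E., Kindler, G., Lifshitz, N., Minzer, D., and Safra, M. (2020). Towards a proof of the Fourier--entropy conjecture? \emph{Geometric and Functional Analysis}, 30:1097--1138.

\bibitem[Lindblad(1975)]{lindblad1975}
Lindblad, G. (1975). Completely positive maps and entropy inequalities. \emph{Communications in Mathematical Physics}, 40:147--151.

\bibitem[Loeb(1975)]{loeb1975}
Loeb, P.~A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. \emph{Transactions of the American Mathematical Society}, 211:113--122.

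\bibitem[Nualart and Peccati(2005)]{nualart2005}
Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{The Annals of Probability}, 33:177--193.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
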